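# SAFEGUARDED LEARNED OPTIMIZATION WITH OPTIMAL SCALING LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned solver is trained on past instances of a problem and then runs a few iterations on a new one. We determine how much this can gain for fixed point problems $x=T(x)+d$, where $T$ is an arbitrary nonexpansive operator and the data $d$ vary. For data on a smooth $m$-dimensional manifold, the minimax residual with $N$ solved instances and $K$ iterations has order $\min\{K^{-1},N^{-1/m}K^{-1/2}\}$. No strong convexity, growth condition or continuity of the solution map is assumed. The rate is attained by a safeguard that wraps any learned update and knows nothing about the manifold. The lower bound covers all randomized training and inference procedures. For arbitrary data sets, a single geometric width determines when learning beats general-purpose methods. We also find the optimal number of operator evaluations needed for training, up to constants for $m\ne2$ and up to logarithms for $m=2$.

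## 1 INTRODUCTION

Learning to optimize (L2O) spends work offline so that new instances can be solved in a few iterations. Networks such as LISTA (Gregor & LeCun, 2010) show that this can be very effective. The manuscript *Safeguarded Learned Convex Optimization with Guaranteed Convergence*, cited below as [SL] (see also Heaton et al., 2023), showed how to make it safe: each learned update is tested, and a rejected update is replaced by a Krasnosel'skiĭ-Mann step. The resulting theorem is asymptotic and does not involve the training set. Yet [SL] is motivated by the lack of theory for data from a common distribution, such as data on a low-dimensional manifold. We take up the quantitative form of that problem:

> *With $N$ solved instances and $K$ iterations, how small a residual can any L2O scheme guarantee, and can a safeguarded scheme attain it?*

Two bounds are immediate. Ignoring the training set gives a residual of order $1/K$. On an $m$-dimensional manifold, returning the solution of the nearest training instance gives $N^{-1/m}$. These suggest that learning begins to help at $N\approx K^m$. We show that the true rate is

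$$\min\left\{\frac1K,\ \frac{1}{N^{1/m}\sqrt K}\right\}.\tag{1}$$

Thus learning begins to help at $N\approx K^{m/2}$, and from there on the gains from data and depth multiply.

**Related Works.** Without training, the iteration of Halpern (1967) has residual $O(1/K)$ (Diakonikolas, 2020; Lieder, 2021), and this is optimal (Park & Ryu, 2022). Convergent learned iterations are constructed in [SL], Banert et al. (2024) and Martin & Belgioioso (2026). Sambharya et al. (2024) and Sambharya & Stellato (2024) bound the test performance of learned solvers through their training performance. Dong et al. (2024) bound the cost of learning solution paths of strongly convex problems.

The closest work is Pan et al. (2026). They ask how many stored solutions are needed when a warm start is refined by $K$ projected gradient steps. Their bounds are tight under strong convexity. They do not match under a weaker growth condition, and the case with no growth condition is left open. Their model allows Lipschitz dependence on the parameter and measures objective error. Ours has additive data, measures the residual and allows every online algorithm, so neither contains the other.

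Our proofs borrow several ideas. Interpolation of stored solutions is used in multiparametric programming (Bemporad & Filippi, 2006). Our interpolation weights form an accuracy certificate (Nemirovski et al., 2010), and (13) is the transportation formula of Burachik et al. (1999). Converting a small gap into a small residual follows the spirit of Nesterov (2012). We use leave-one-out counting (Haussler et al., 1994), and a packing argument in the coordinates of Minty (1962) that parallels Dudley (1974). The first lower bound uses a chain like that of Park & Ryu (2022), hidden by the devices of Woodworth & Srebro (2016) and Carmon et al. (2020). Training combines Laplacian regularization (Belkin et al., 2006) with cascadic multigrid (Bornemann & Deuflhard, 1996). The trace computation in the second lower bound is akin to the return-time formula of Grünbaum et al. (2013).

**Our Contribution.** We give a safeguarded method whose rate improves with the training set under every distribution (Theorem 3.1). We identify the width that determines when learning helps (Theorem 3.2) and prove the law (1) (Corollary 3.1). We then determine the cost of training when no solved instances are supplied (Theorem 4.1). To our knowledge, these are the first matching bounds for this trade-off that need no growth condition and hold against all algorithms.

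**Outline.** Section 2 fixes the model. Section 3 presents the safeguard and the scaling law, and Section 4 treats training. Sections 5 and 6 give a discussion and conclusions. Proofs are in the Appendix.

## 2 FIXED POINT METHODS WITH DATA

All Hilbert spaces below are finite dimensional, and $B_R$ is the closed ball of radius $R$ about the origin. Let $T:\mathcal H\to\mathcal H$ be nonexpansive and put $S:=\mathrm{Id}-T$. Nonexpansiveness is equivalent to

$$\langle Sx-Sy,\,x-y\rangle\ge\tfrac12\|Sx-Sy\|^2\quad\text{for all }x,y.\tag{2}$$

For $d\in\mathcal H$, set $T_d(x):=T(x)+d$ and $S_d(x):=S(x)-d$. We seek a point of the fixed point set $\mathrm{Fix}(T_d)$ and measure accuracy by the *residual* $\|S_d(x)\|$.

*Example* 2.1. Many methods have the form $u\mapsto T_1(T_2u+d)$ with $T_1,T_2$ nonexpansive. Take $T=T_2\circ T_1$. The residual of the original method at $u=T_1x$ is then at most $\|S_d(x)\|$. This covers proximal gradient with a varying linear term, and hence LASSO and nonnegative least squares with a fixed matrix. It also covers the proximal point method for $c\in A(u)$, with $A$ maximal monotone and $c$ varying. Optimality systems of convex programs with varying linear costs and right-hand sides have this form. △

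Fix $R>0$ and a Borel set $\mathcal M$ of possible data in a Euclidean space $\mathcal H_0$. A *task* consists of a space $\mathcal H\supseteq\mathcal H_0$, a nonexpansive $T$ on $\mathcal H$, a distribution $\mathcal D$ on $\mathcal M$, and a Borel map $s:\mathcal M\to B_R$ with $s(d)\in\mathrm{Fix}(T_d)$.

An *$(N,K)$-learner* is a measurable randomized procedure that knows $\mathcal H,\mathcal M,\mathcal D,R$ and works in two stages.

- **Training.** It makes $N$ adaptively chosen calls. A call is either an evaluation of $T$ or a *solve*. Given any $b\in\mathcal H$, a solve returns a point of $\mathrm{Fix}(T_b)$ if there is one, namely $s(b)$ when $b\in\mathcal M$.
- **Inference.** It receives a fresh $d\sim\mathcal D$, evaluates $T$ at $K$ adaptively chosen points, and outputs $\hat x$.

All other computation is free. The *minimax residual* $\mathcal E(N,K)$ is the infimum of those $\varepsilon$ for which some $(N,K)$-learner has $\Pr(\|S_d(\hat x)\|>\varepsilon)\le1/4$ on every task.

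For $P\ge2$, define the *monotone width*

$$\omega_P:=\sup\Big\{\min_{i\ne j}\langle d_i-d_j,\,y_i-y_j\rangle:\ d_1,\dots,d_P\in\mathcal M,\ \ y_1,\dots,y_P\in B_1\Big\}.\tag{3}$$

It depends only on $\mathcal M$, since the $y_i$ may be projected onto $\mathcal H_0$.

## 3 SAFEGUARDED HALPERN METHOD

Suppose we have solved instances $(d_n,s_n)_{n=1}^N$, where $s_n=s(d_n)$. For new data $d$ and a probability vector $\lambda\in\mathbb R^N$, put

$$\Gamma(\lambda):=3R\,\Big\|d-\sum_n\lambda_nd_n\Big\|+\sum_n\lambda_n\langle d_n-d,\,s_n\rangle.\tag{4}$$

For an anchor $a\in\mathcal H$, put

$$V_k(x):=\tfrac k2\|S_d(x)\|^2+\langle S_d(x),\,x-a\rangle.\tag{5}$$

---

**Method 1** Safeguarded Halpern method with a learned anchor

1. Choose $\lambda$ minimizing $\Gamma$, and let $G$ be the minimum value.
2. Set $x^0=a=\sum_n\lambda_ns_n$.
3. **for** $k=0,1,\dots$ **do**
4. $\quad$ Obtain a proposal $y^k\in B_R$.
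5. $\quad$ **if** $V_{k+1}(y^k)\le0$ **then** $x^{k+1}=y^k$
6. $\quad$ **else** $x^{k+1}=\frac1{k+2}\,a+\frac{k+1}{k+2}\,T_d(x^k)$

---

Line 1 is a convex program that does not involve $T$. The proposal in Line 4 is arbitrary. For example, it may be the output of any L2O network, projected onto $B_R$. Line 5 is the safeguard, and it allows the residual to increase. Line 6 is a Halpern step. An iteration costs at most two evaluations of $T$, and one if no proposal is made.

**Theorem 3.1.** *The following hold for any proposals.*

*(a) For every $d\in\mathcal H$ with $\mathrm{Fix}(T_d)\neq\emptyset$,*

$$\|S_d(x^k)\|\le\frac{2\operatorname{dist}(a,\mathrm{Fix}(T_d))}{k+1}\qquad\text{and}\qquad\operatorname{dist}(x^k,\mathrm{Fix}(T_d))\to0.$$

*(b) If $\mathrm{Fix}(T_d)$ meets $B_R$, then $\|S_d(x^k)\|^2\le2G/k$ for all $k\ge1$.*

*(c) Let $d,d_1,\dots,d_N$ be independent samples from any distribution on $\mathcal M$, and let $P\ge2$. With probability at least $1-\frac{P-1}{N+1}$,*

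$$\|S_d(x^k)\|\le2\sqrt{R\,\omega_P/k}\quad\text{for all }k\ge1.$$

Part (a) applies to data outside the training distribution, and it does not need the coercivity assumed in [SL]. Part (b) certifies a rate before $T$ is ever evaluated.

The lower bounds use the following normalization.

*Assumption* 1. $\mathcal M\subseteq B_{R/4}$. ◇

Some condition of this kind is unavoidable, since a task can exist only if $\operatorname{diam}\mathcal M\le4R$.

**Theorem 3.2.** *Let Assumption 1 hold and put $\kappa_P:=\min\{1,K\omega_P/R\}$. For all $N\ge5$ and $K\ge1$,*

$$\frac{R}{64K}\,\kappa_{2N}\ \le\ \mathcal E(N,K)\ \le\ \frac{2R}{K}\sqrt{\kappa_{\lceil N/4\rceil}}.$$

So, for every data set and up to a constant factor in $N$, learning improves on $R/K$ by a large factor exactly when $\omega_N\ll R/K$. On manifolds we obtain the exact order.

*Assumption* 2. $\mathcal M$ is covered by $J$ sets of the form $\Phi(\Theta)$, where $\Theta$ is a convex subset of the unit ball of $\mathbb R^m$, $\|D\Phi\|\le\Lambda$, and $D\Phi$ is $\Lambda$-Lipschitz. In addition, $\mathcal M$ contains a bi-Lipschitz image of an $m$-dimensional ball. ◇

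This holds for compact $m$-dimensional $C^2$ submanifolds and their finite unions.

**Corollary 3.1.** *Under Assumptions 1 and 2, $\omega_P\le36\Lambda(J/P)^{2/m}$ for $P>J$. For all $N,K\ge1$,*

$$\mathcal E(N,K)\asymp\min\{K^{-1},\,N^{-1/m}K^{-1/2}\},$$

*with constants depending only on $\mathcal M$ and $R$. Method 1 attains this order.*

*Remark* 3.1. The upper bound is explicit. If $\delta N\ge J$, take $P=\lfloor\delta(N+1)\rfloor+1$ in Theorem 3.1(c). With probability at least $1-\delta$,

$$\|S_d(x^K)\|\le12\sqrt{\frac{R\Lambda}{K}}\left(\frac{J}{\delta N}\right)^{1/m}.$$

Neither the ambient dimension nor a density of $\mathcal D$ appears.

## 4 THE COST OF TRAINING

Solved instances are expensive, so we now charge for every evaluation made in training.

*Assumption* 3. $\mathcal M=\Phi([0,1]^m)$ for a $C^2$ bi-Lipschitz map $\Phi$, and $\mathcal D$ is the law of $\Phi(\theta)$ for uniform $\theta$. ◇

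Let $Q(\varepsilon,K)$ be the least number of training evaluations, with no solves, that allows a learner with $K$ inference evaluations to reach residual $\varepsilon$ with probability at least $3/4$ on every task with this distribution. Halpern's iteration gives $Q=0$ when $K\varepsilon\ge2R$.

**Theorem 4.1.** *Under Assumptions 1 and 3 there is $c>0$ such that, whenever $K\ge1$ and $K\varepsilon\le c$,*

$$Q(\varepsilon,K)\asymp\begin{cases}\varepsilon^{-3/2},&m=1,\\ \varepsilon^{-m}K^{1-m/2},&m\ge3.\end{cases}$$

*For $m=2$, $\varepsilon^{-2}\lesssim Q(\varepsilon,K)\lesssim\varepsilon^{-2}\log^3(1/\varepsilon)$. The constants depend only on $\Phi$ and $R$.*

By (1), accuracy $\varepsilon$ calls for $N\asymp(\varepsilon\sqrt K)^{-m}$ solved instances. Solving them separately, even to accuracy $\varepsilon$, would cost order $N/\varepsilon$. For $m\ge3$ the optimal cost is only $NK$, the cost of running the finished network once on each instance.

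The algorithm solves the training instances jointly. On the torus $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, put $\varphi(t):=\Phi(\sin^2\pi t_1,\dots,\sin^2\pi t_m)$. For dyadic $h\le1/4$, let $X_h$ be the space of $\mathcal H$-valued functions on the grid of mesh $h$, with the mean-square norm. Let $S$ act pointwise, and define

$$L_hx(t):=h^{-2}\!\!\sum_{e\in\{-1,0,1\}^m}\!\!\big(x(t)-x(t+he)\big),\qquad F_h(x):=Sx-\varphi+\varepsilon x+\varepsilon^2L_hx.\tag{6}$$

Let $I$ denote multilinear interpolation from the current grid. The meshes and step counts below are fixed in Appendix A.3.

---

**Algorithm 2** Multilevel training

**Stage 1: Training.**

1. Set $h=h_0\asymp\sqrt\varepsilon$, and find $x\in X_h$ with $\|F_h(x)\|\le\varepsilon/3$.
2. **while** $h>h_*\asymp\varepsilon\sqrt K$ **do**
3. $\quad$ Set $f=I(F_h(x)+\varphi)-\varphi\in X_{h/2}$.
4. $\quad$ Replace $x$ by the result of $n_h$ Halpern steps for $\mathrm{Id}-\frac12(F_{h/2}-f)$ with anchor $Ix$. Halve $h$.
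5. Store $x$ and $Sx$.

**Stage 2: Inference.**

6. Choose $t$ uniformly in $\varphi^{-1}(d)$, and set $g=I(Sx)(t)$.
7. Return the result of $K$ Halpern steps for $T_g$ with anchor $Ix(t)$.

---

The exact solution map may be discontinuous. The proof shows that (6) nevertheless produces solutions with mean-square residual $O(\varepsilon^2)$ and $\|L_hx\|=O(1/\varepsilon)$. This regularity makes interpolation effective.

## 5 DISCUSSION

The gain in (1) does not require a warm start close to the solution set. The anchor only has a small gap $G$, of order $N^{-2/m}$ on a manifold. Halpern's iteration turns that gap into a residual of order $\sqrt{G/K}$.

The results have several limits. We count operator calls, and the arithmetic in Line 1 of Method 1 grows with $N$. The lower bounds treat $T$ as a black box in high dimension, so special operators, such as gradient steps, may allow faster rates. The hard operators in Theorem 3.2 and Corollary 3.1 are contractions, however, and hence satisfy the averagedness and coercivity assumptions of [SL]. Two gaps remain: the square root in Theorem 3.2 for general data sets, and the logarithms in Theorem 4.1 for $m=2$.

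## 6 CONCLUSION

For nonexpansive problems with additive data on a smooth manifold, (1) is the minimax rate of learned optimization. A safeguarded method attains it while converging on every solvable instance, so safety costs only a constant factor. Multilevel training reaches a prescribed accuracy and depth with an optimal number of evaluations, up to logarithms when $m=2$.

## REFERENCES

[SL] Safeguarded learned convex optimization with guaranteed convergence. Manuscript.

Banert, Rudzusika, Öktem & Adler (2024). Accelerated forward-backward optimization using deep learning. *SIAM J. Optim.* 34.

Belkin, Niyogi & Sindhwani (2006). Manifold regularization. *JMLR* 7.

Bemporad & Filippi (2006). An algorithm for approximate multiparametric convex programming. *Comput. Optim. Appl.* 35.

Bornemann & Deuflhard (1996). The cascadic multigrid method for elliptic problems. *Numer. Math.* 75.

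Burachik, Sagastizábal & Svaiter (1999). ε-Enlargements of maximal monotone operators: theory and applications. In *Reformulation*, Kluwer.

Carmon, Duchi, Hinder & Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.

Diakonikolas (2020). Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*.

Dong, Grigas & Gupta (2024). Beyond discretization: learning the optimal solution path. arXiv:2410.14885.

Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.

Gregor & LeCun (2010). Learning fast approximations of sparse coding. *ICML*.

Grünbaum, Velázquez, Werner & Werner (2013). Recurrence for discrete time unitary evolutions. *Comm. Math. Phys.* 320.

Halpern (1967). Fixed points of nonexpanding maps. *Bull. AMS* 73.

Haussler, Littlestone & Warmuth (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.* 115.

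Heaton, Chen, Wang & Yin (2023). Safeguarded learned convex optimization. *AAAI*.

Lieder (2021). On the convergence rate of the Halpern-iteration. *Optim. Lett.* 15.

Martin & Belgioioso (2026). Learning to accelerate Krasnosel'skii-Mann fixed-point iterations with guarantees. arXiv:2601.07665.

Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.

Nemirovski, Onn & Rothblum (2010). Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35.

Nesterov (2012). How to make the gradients small. *Optima* 88.

Pan, Castellano, Shen & Mallada (2026). Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769; see also arXiv:2612.17997.

Park & Ryu (2022). Exact optimal accelerated complexity for fixed-point iterations. *ICML*.

Sambharya, Hall, Amos & Stellato (2024). Learning to warm-start fixed-point optimization algorithms. *JMLR* 25.

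Sambharya & Stellato (2024). Data-driven performance guarantees for classical and learned optimizers. arXiv:2404.13831.

Woodworth & Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

## A APPENDIX

### A.1 PROOF OF THEOREM 3.1

We first record the known potential inequality for Halpern's iteration (cf. Diakonikolas, 2020; Park & Ryu, 2022). It involves only the current point, so it can serve as a safeguard.

**Lemma A.1.** *Let $T'$ be nonexpansive and $r(x):=x-T'x$. Define $V_k$ by (5) with $r$ in place of $S_d$. If $V_k(x)\le0$, then:*

*(i) $V_{k+1}(x')\le0$ for $x':=\frac1{k+2}a+\frac{k+1}{k+2}T'x$;*

*(ii) $\|r(x)\|\le2\|a-x^\star\|/(k+1)$ for every $x^\star\in\mathrm{Fix}(T')$;*

*(iii) $k\|r(x)\|^2\le2\eta$ whenever $\langle r(x),x-a\rangle\ge-\eta$.*

*Proof.* Write $r=r(x)$ and $r'=r(x')$. Then

$$x'-x=-r-\frac{x'-a}{k+1}=-\frac{x-a}{k+2}-\frac{k+1}{k+2}\,r.$$

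By (2), $\frac12\|r'-r\|^2\le\langle r',x'-x\rangle-\langle r,x'-x\rangle$. Substitute the first expression in the first inner product and the second expression in the second. This gives $V_{k+1}(x')/(k+1)\le V_k(x)/(k+2)$, proving (i). Combining $V_k(x)\le0$ with $\frac12\|r\|^2\le\langle r,x-x^\star\rangle$ gives $\frac{k+1}2\|r\|^2\le\langle r,a-x^\star\rangle$, proving (ii). Part (iii) is immediate. □

*Proof of Theorem 3.1.* We prove (a), (b) and (c) in Steps 1, 2 and 3.

**Step 1:** Since $V_0(a)=0$, Line 5 and Lemma A.1(i) give $V_k(x^k)\le0$ for all $k$. The residual bound is then Lemma A.1(ii). Let $x^\star\in\mathrm{Fix}(T_d)$. The anchor and all proposals lie in $B_R$, and $T_d$ is nonexpansive, so induction gives

$$\|x^k-x^\star\|\le R+\|x^\star\|.\tag{7}$$

The sequence is bounded and its residuals tend to zero. Hence every cluster point lies in $\mathrm{Fix}(T_d)$, which proves (a).

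**Step 2:** If $x^\star\in B_R$, then $x^k\in B_{3R}$ by (7). Observe that

$$\Gamma(\lambda)=\max_{z\in B_{3R}}\sum_n\lambda_n\langle d-d_n,\,z-s_n\rangle.\tag{8}$$

Since $S(s_n)=d_n$, inequality (2) gives $\langle S_d(x^k)+d-d_n,\,x^k-s_n\rangle\ge0$. Averaging with weights $\lambda_n$ and using (8) gives $\langle S_d(x^k),x^k-a\rangle\ge-G$. Lemma A.1(iii) proves (b).

**Step 3:** Put $d_0=d$ and $s_0=s(d)$. For $0\le i\le N$, let $G_i$ be the value in Line 1 when $d_i$ is the new instance and the other $N$ pairs form the training set. By (8) and the minimax theorem, there is $z_i\in B_{3R}$ with

$$\langle d_i-d_j,\,z_i-s_j\rangle\ge G_i\quad\text{for all }j\ne i.$$

Add the inequalities for $(i,j)$ and $(j,i)$. With $y_i:=(z_i+s_i)/(4R)\in B_1$, we obtain

$$\langle d_i-d_j,\,y_i-y_j\rangle\ge\frac{G_i+G_j}{4R}.$$

By (3), at most $P-1$ indices have $G_i>2R\omega_P$. The $G_i$ are identically distributed, so $\Pr(G_0>2R\omega_P)\le(P-1)/(N+1)$. Now apply (b). □

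### A.2 PROOFS OF THEOREM 3.2 AND COROLLARY 3.1

We use Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.

**Proposition A.2.** *Let Assumption 1 hold, $P=2N$ and $0<\varepsilon\le R/(64K)$. Suppose $d_1,\dots,d_P\in\mathcal M$ and $p_1,\dots,p_P\in\mathcal H_0\cap B_{R/4}$ satisfy*

$$\langle d_i-d_j,\,p_i-p_j\rangle\ge2\varepsilon\|p_i-p_j\|+20K\varepsilon^2\quad\text{for }i\ne j.\tag{9}$$

*Then $\mathcal E(N,K)\ge\varepsilon$.*

*Proof.* We build one gate for each $d_i$ (Step 1) and attach a hidden chain to each gate (Step 2). We show that the end of the relevant chain often stays hidden (Step 3), and that this forces a large residual (Step 4). Put

$$\ell=K+1,\qquad\beta=\tfrac32\varepsilon\sqrt\ell,\qquad\tau=\frac{\beta}{8\ell},\qquad\rho=1-\frac1{8\ell}.$$

Note that $\varepsilon\le R/(32\ell)$.

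**Step 1:** Let $Z_i\subset\mathcal H_0$ be the closed ball of radius $\varepsilon$ about $p_i+d_i$. For $v\in Z_i$ and $v'\in Z_j$ with $i\ne j$, expanding the square and using (9) gives

$$\|v-v'\|^2\ge\|p_i-p_j\|^2+40K\varepsilon^2.$$

Map all of $Z_i$ to $(p_i,2\beta e_i)\in\mathcal H_0\oplus\mathbb R^P$. Since $8\beta^2\le36K\varepsilon^2$ and the union of the balls is bounded, this map has Lipschitz constant less than one. Extend it by Kirszbraun's theorem. Project the first component onto $B_{R/4}$ and the second onto the convex hull of the points $2\beta e_i$. Finally, apply $t\mapsto(t-\beta)_+$ to each coordinate of the second component.

The result is a contraction $v\mapsto(T_0v,\sigma(v))$. At most one coordinate of $\sigma(v)$ is nonzero, and that coordinate is at most $\beta$. On $Z_i$ we have $T_0=p_i$ and $\sigma=\beta e_i$. Moreover,

$$v\notin Z_i\quad\Longrightarrow\quad\|v-T_0v-d_i\|\ge\varepsilon.\tag{10}$$

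To see this, let $u$ be the unit vector pointing from the center of $Z_i$ to $v$, and put $v'=p_i+d_i+\varepsilon u$. Then $v'-T_0v'=d_i+\varepsilon u$. Monotonicity of $\mathrm{Id}-T_0$ gives $\langle v-T_0v-d_i,u\rangle\ge\varepsilon$.

**Step 2:** Let $(u_{i,j})_{i\le P,\,j\le\ell}$ be a uniformly random orthonormal system in a space $W$ of large dimension. Write $\bar w$ for the projection of $w\in W$ onto $B_R$, and put $\psi(t)=\rho(t-\tau)_+$. On $\mathcal H=\mathcal H_0\oplus W$, define $T(v,w)=(T_0v,T_W(v,w))$ by

$$T_W(v,w)=\sum_{i=1}^P\Big[\sigma_i(v)\,u_{i,1}+\sum_{j=1}^{\ell-1}\psi(\langle\bar w,u_{i,j}\rangle)\,u_{i,j+1}\Big].$$

By orthonormality $T$ is a contraction, so every solve has a unique answer. Also,

$$\|T_W(v,w)\|^2\le\beta^2+\rho^2\|\bar w\|^2.\tag{11}$$

For $d\in\mathcal M$, the fixed point $(v,w)$ of $T_d$ has $\|v\|\le R/2$. By (11) it has $\|w\|^2\le8\ell\beta^2\le R^2/4$. Taking $\mathcal D$ uniform on $\{d_i\}$ therefore gives a task.

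**Step 3:** Run the learner against a simulated oracle that reveals vectors as follows.

- A training call determines a point $v$. For an evaluation it is the first component of the query. For a solve with $b=(b_0,b_1)$ it is the fixed point of $T_0+b_0$. If $\sigma_i(v)>0$, the whole chain $u_{i,1},\dots,u_{i,\ell}$ is revealed.
- After the $k$th inference query is chosen, $u_{i,k}$ is revealed for every $i$.

The simulator answers using the contraction obtained from $T$ by deleting the terms that are multiples of unrevealed vectors.

Each query, simulated solution and output is a function of the learner's seed, the test datum if already given, and the vectors revealed so far. Conditionally on these, each unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $\dim W-P\ell$. Its inner product with the corresponding $\bar w$ exceeds $\tau$ with probability at most $R^2/(\tau^2(\dim W-P\ell))$.

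Take $\dim W$ large. By a union bound over at most $(N+K+1)P\ell$ pairs, with probability at least $7/8$ none of these inner products exceeds $\tau$. On this event all deleted terms vanish at each query and each simulated solution. The simulated run then equals the true run.

Training reveals at most $N$ of the $2N$ chains. Hence, with probability at least $1/2-1/8=3/8$, the test datum $d_i$ and the true output $(v,w)$ satisfy $\langle\bar w,u_{i,\ell}\rangle\le\tau$.

**Step 4:** We show that such an output has residual at least $\varepsilon$. If $v\notin Z_i$, this is (10). If $\|w\|>R$, then (11) and $\beta^2\le R^2/(16\ell)$ give $\|T_W(v,w)\|\le R-R/(32\ell)$. The residual is then at least $R/(32\ell)\ge\varepsilon$.

In the remaining case $\sigma_i(v)=\beta$ and $\bar w=w$. Let $w_j$ and $r_j$ be the coordinates of $w$ and of the residual vector $r$ along $u_{i,j}$. Then $w_1=\beta+r_1$ and $w_{j+1}\ge\rho w_j-\tau+r_{j+1}$. Therefore

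$$\tau\ge w_\ell\ge\tfrac78\beta-(\ell-1)\tau-\sqrt\ell\,\|r\|,$$

so $\|r\|\ge3\beta/(4\sqrt\ell)>\varepsilon$.

Averaging over the random system gives one task on which the residual is at least $\varepsilon$ with probability at least $3/8$. □

*Proof of Theorem 3.2.* Halpern's iteration anchored at $0$ gives $\mathcal E\le2R/K$. Method 1 without proposals, trained on samples from $\mathcal D$, is an $(N,K)$-learner. Theorem 3.1(c) with $P=\lceil N/4\rceil$ completes the upper bound.

For the lower bound, let $0<t<\omega_{2N}$ and choose $d_i,y_i$ in (3) with minimum at least $t$. Put $p_i=Ry_i/4$ and $\varepsilon=\min\{t/8,R/(64K)\}$. The right side of (9) is at most $2\varepsilon R\le Rt/4$, and the left side is at least $Rt/4$. Apply Proposition A.2 and let $t\uparrow\omega_{2N}$. □

*Proof of Corollary 3.1.* Consider a configuration in (3) with minimum $t>0$. Take two of its points $\Phi(\theta),\Phi(\theta')$ in one patch, with associated vectors $y,y'$. Put $q=D\Phi(\theta)^*y/\Lambda$ and $q'=D\Phi(\theta')^*y'/\Lambda$. Taylor's formula at $\theta$ and at $\theta'$ gives

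$$t\le\Lambda\langle\theta-\theta',\,q-q'\rangle+\Lambda\|\theta-\theta'\|^2\le\tfrac\Lambda4\|(2\theta+q)-(2\theta'+q')\|^2.$$

The points $2\theta+q$ of one patch thus lie in the ball of radius $3$ in $\mathbb R^m$ and are $2\sqrt{t/\Lambda}$-separated. Comparing volumes gives $P/J\le(1+3\sqrt{\Lambda/t})^m$. This proves the width bound for $P\ge2^mJ$. If $J<P<2^mJ$, two points share a patch, so $t\le4\Lambda$ and the bound again holds. The upper bound on $\mathcal E$ follows from Theorem 3.1(a) and (c), with (a) alone sufficing for bounded $N$.

For the lower bound, Assumption 2 provides $2N$ points $d_i$ at mutual distance at least $h=cN^{-1/m}$. Take $p_i=d_i$ and $\varepsilon=\min\{h/(7\sqrt K),R/(64K)\}$. The right side of (9) is at most $(\frac27+\frac{20}{49})\|d_i-d_j\|^2$, so Proposition A.2 applies. □

### A.3 PROOF OF THEOREM 4.1: UPPER BOUND

We bound approximate zeros of $F_h$ (Step 1), estimate the effect of interpolation (Steps 2 and 3), and sum over the levels (Step 4). Step 5 treats inference. Constants depend only on $\Phi$ and $R$.

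Assume $\varepsilon\le1$ and $h\ge3^m\varepsilon$. The operator $L_h$ is symmetric with $0\preceq L_h\preceq2\cdot3^mh^{-2}\,\mathrm{Id}$. Hence $\varepsilon\,\mathrm{Id}+\varepsilon^2L_h$ has spectrum in $[0,2]$, and $\mathrm{Id}-\frac12F_h$ is an average of two nonexpansive maps. One evaluation of $F_h$ costs $h^{-m}$ evaluations of $T$.

**Step 1:** We claim that $\|F_h(x)\|\le\varepsilon$ implies

$$\|x\|\le C,\qquad\varepsilon\|L_hx\|\le C,\qquad\|Sx-\varphi\|\le C\varepsilon,\qquad\langle Sx,L_hx\rangle\le C.\tag{12}$$

Summation by parts and monotonicity give

$$\langle Sx,L_hx\rangle=\frac1{2h^2}\sum_e\operatorname{avg}_t\big\langle Sx(t)-Sx(t+he),\,x(t)-x(t+he)\big\rangle\ge0.$$

Also $\|L_h\varphi\|\le C$, because $\varphi$ is $C^2$. Put $p=\|x\|$ and $q=\varepsilon\|L_hx\|$. Pairing $F_h(x)$ with $x-s\circ\varphi$ and using monotonicity gives

$$p^2\le(R+1)p+Rq+R.$$

Pairing it with $L_hx$ gives

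$$\langle Sx,L_hx\rangle+q^2\le Cp+q.$$

Adding these shows that $p$ and $q$ are bounded, and (12) follows.

**Step 2:** Suppose $\|F_h(x)\|\le\varepsilon$. Write $Ix(t)=\sum_\alpha\lambda_\alpha(t)x_\alpha$, where $\alpha$ runs over the grid. Each $\lambda_\alpha$ has mean $h^m$, both on the grid of mesh $h/2$ and on the torus. By Jensen's inequality, $I$ does not increase mean-square norms.

For any $z\in\mathcal H$, averaging $\langle Sz-Sx_\alpha,z-x_\alpha\rangle\ge0$ with weights $\lambda_\alpha(t)$ gives

$$\langle Sz-I(Sx)(t),\,z-Ix(t)\rangle\ge-\eta(t),\tag{13}$$

where

$$\eta(t):=\tfrac12\sum_{\alpha,\alpha'}\lambda_\alpha(t)\lambda_{\alpha'}(t)\langle Sx_\alpha-Sx_{\alpha'},\,x_\alpha-x_{\alpha'}\rangle.$$

All terms are nonnegative, and only pairs $\alpha'=\alpha+he$ contribute. So the mean of $\eta$, on the finer grid or the torus, is at most $h^2\langle Sx,L_hx\rangle\le Ch^2$.

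**Step 3:** We claim that for all $z\in X_{h/2}$,

$$\langle L_{h/2}z-IL_hx,\,z-Ix\rangle\ge-Ch^2\|L_hx\|^2.\tag{14}$$

Represent the frequencies of $X_h$ by integer vectors $\nu\in(-\frac1{2h},\frac1{2h}]^m$. The corresponding eigenvalues of $L_h$ are

$$\mu_h(\nu)=h^{-2}\sum_e\big(1-\cos(2\pi h\,\nu\cdot e)\big)\asymp|\nu|^2.$$

Interpolation sends the mode $\nu$ to the $2^m$ fine modes $\nu'\equiv\nu\pmod{1/h}$, with coefficients $c_{\nu'}=\prod_j\cos^2(\pi h\nu_j'/2)$.

With $\xi=z-Ix$, the left side of (14) is $\langle L_{h/2}\xi,\xi\rangle+\langle(L_{h/2}I-IL_h)x,\xi\rangle$. The zero mode contributes nothing. Completing the square in the other modes bounds this expression below by

$$-\frac14\sum_\nu\|\hat x(\nu)\|^2\sum_{\nu'\equiv\nu,\ \nu'\neq0}\frac{c_{\nu'}^2\big(\mu_{h/2}(\nu')-\mu_h(\nu)\big)^2}{\mu_{h/2}(\nu')}.$$

If $\nu'=\nu$, Taylor's formula gives $|\mu_{h/2}(\nu)-\mu_h(\nu)|\le Ch^2|\nu|^4$. If $\nu'\ne\nu$, then $\mu_{h/2}(\nu')\asymp h^{-2}$. In that case one factor of $c_{\nu'}$ equals $\sin^2(\pi h\nu_j/2)$, so $c_{\nu'}\le Ch^2|\nu|^2$. In both cases the fraction is at most $Ch^2|\nu|^4\le Ch^2\mu_h(\nu)^2$. Parseval's identity proves (14).

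**Step 4:** The function in Line 3 of Algorithm 2 is

$$f=I(Sx)-\varphi+\varepsilon Ix+\varepsilon^2IL_hx.$$

Since $\|I\varphi-\varphi\|\le Ch^2$, we have $\|f\|\le\|F_h(x)\|+Ch^2$. By (12), (13) and (14),

$$\langle F_{h/2}(z)-f,\,z-Ix\rangle\ge-Ch^2\quad\text{for all }z\in X_{h/2}.$$

Lemma A.1(iii) now shows that the output $x'$ of Line 4 satisfies

$$\|F_{h/2}(x')\|\le\|F_h(x)\|+C_1\big(h^2+h/\sqrt{n_h}\big)\tag{15}$$

for a constant $C_1\ge1$.

Let $h_0$ be the largest dyadic number with $4C_1h_0^2\le\varepsilon$. Let $h_*$ be the smallest with $h_*\ge3^m\varepsilon\sqrt K$. For small $K\varepsilon$ we have $2h_*\le h_0\le1/4$.

The map $F_{h_0}$ is Lipschitz and strongly monotone, so it has a zero. That zero has norm at most $C$ by (12). By Lemma A.1(ii), Line 1 takes $C/\varepsilon$ Halpern steps from the origin.

For $h\in\{h_0,h_0/2,\dots,2h_*\}$, put

$$\Sigma=\sum_hh^{(2-m)/3},\qquad\varepsilon_h=\frac{\varepsilon\,h^{(2-m)/3}}{3\Sigma},\qquad n_h=\big\lceil(C_1h/\varepsilon_h)^2\big\rceil.$$

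Then $\sum_h\varepsilon_h=\varepsilon/3$ and $C_1\sum_hh^2\le\varepsilon/3$. By (15) and induction, $\|F_h(x)\|\le\varepsilon$ on every level. The number of evaluations is at most

$$C\varepsilon^{-1}h_0^{-m}+C\sum_hn_hh^{-m}\le C\varepsilon^{-2}\Sigma^3.$$

Here $\Sigma^3$ is $O(h_0)$ for $m=1$, $O(\log^3(1/\varepsilon))$ for $m=2$, and $O(h_*^{2-m})$ for $m\ge3$. These give the stated costs.

**Step 5:** By (13) and Lemma A.1(iii), the output $x^K$ of Line 7 satisfies $\|Sx^K-g\|^2\le2\eta(t)/K$. The mean of the right side over the torus is at most $Ch_*^2/K\le C\varepsilon^2$. By (12),

$$\|I(Sx)-\varphi\|_{L^2}\le C\varepsilon+Ch_*^2\le C\varepsilon.$$

The point $t$ in Line 6 has density $\prod_j\frac\pi2|\sin2\pi t_j|$, which is bounded. Hence $\mathbb E\|S_d(x^K)\|^2\le C\varepsilon^2$. Markov's inequality and a constant rescaling of $\varepsilon$ finish the proof. □

### A.4 PROOF OF THEOREM 4.1: LOWER BOUND

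We attach a linear system to each cell of a partition (Step 1), bound how many systems a given number of evaluations can solve (Step 2), and choose the cell size (Step 3).

**Step 1:** Divide $[0,1]^m$ into $P=h^{-m}$ cubes of side $h$. Shrink them equally about their centers to cubes $A_i$ of total volume $9/10$. The sets $\Phi(A_i)$ are at mutual distance at least $4\beta$, where $\beta=c_1h$ and $c_1>0$ depends only on $\Phi$. Assume

$$360K\varepsilon^2\le\beta^2\le R\varepsilon/2,\tag{16}$$

and put $\delta=\varepsilon/\beta$ and $\rho=\sqrt{1-\delta^2}$. Define

$$\sigma_i(v)=\min\big\{\beta,\ (2\beta-\operatorname{dist}(v,\Phi(A_i)))_+\big\}.$$

At most one $\sigma_i(v)$ is positive. If $\sigma_i(v)$ and $\sigma_j(v')$ are positive with $i\ne j$, their sum is at most $\|v-v'\|$. Thus $\sigma$ is nonexpansive into $\mathbb R^P$.

Fix orthonormal vectors $e_1,\dots,e_P$ in a space $W$. Let $U$ be a uniformly random orthogonal map of $W$. Let $V$ be $U$ followed by the projection onto $\{e_1,\dots,e_P\}^\perp$. The operator

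$$T(v,w)=\Big(0,\ \rho Vw+\sum_i\sigma_i(v)e_i\Big)$$

is nonexpansive on $\mathcal H_0\oplus W$. For $d\in\mathcal M$, the unique fixed point of $T_d$ has $v=d$ and $\|w\|^2\le\beta^2+\rho^2\|w\|^2$. Hence $\|w\|\le\beta/\delta\le R/2$, and we have a task.

Suppose $d\in\Phi(A_i)$ and $(v,\beta w)$ has residual at most $\varepsilon$. Then $\|v-d\|\le\varepsilon\le\beta$, so $\sigma_i(v)=\beta$ and

$$\|w-\rho Vw-e_i\|\le\delta.\tag{17}$$

Take a learner that succeeds on every task with $Q$ training evaluations. Train it once. Then, for each $i$, run its inference stage from the trained state on $\Phi(\theta_i)$, with $\theta_i$ uniform in $A_i$. Call $i$ *solved* if the output satisfies (17). The expected number of solved indices is at least $(1-\frac14\cdot\frac{10}9)P=\frac{13}{18}P$.

**Step 2:** List $e_1,\dots,e_P$, followed by the $W$-components of all queries and outputs in chronological order. Orthonormalize the list to obtain $q_1,\dots,q_M$, where $M=Q+P(K+2)$. When a vector adds nothing new, use a new direction determined by the past. Reveal $Uq_t$ as soon as $q_t$ is defined. This suffices to answer all queries.

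Below, $o(1)$ denotes a quantity tending to zero in probability as $\dim W\to\infty$ with everything else fixed. Conditionally on the past, $Uq_t$ is uniform on the unit sphere orthogonal to the earlier images. Hence $\langle q_s,Uq_t\rangle=o(1)$ whenever $s\le\max\{t,P\}$.

Let $E=\operatorname{span}(q_1,\dots,q_M)$ and $B=\operatorname{proj}_EV|_E$. Then $\|(V-U)|_E\|=o(1)$, and $B$ is within $o(1)$ of a strictly lower triangular matrix. Since $\|B\|\le1$, the matrix $Y:=(\mathrm{Id}-\rho B)^{-1}=\sum_j\rho^jB^j$ has trace $M+o(1)$.

The range of $B$ is orthogonal to every $e_i$, so $\sum_ie_ie_i^*\preceq\mathrm{Id}-\rho^2BB^*$. With $z_i:=Ye_i$, it follows that

$$\sum_i\|z_i\|^2\le\operatorname{tr}\big(Y(\mathrm{Id}-\rho^2BB^*)Y^*\big)=\operatorname{tr}(Y+Y^*-\mathrm{Id})=M+o(1).\tag{18}$$

The first equality uses $\rho YB=Y-\mathrm{Id}$.

Now let $w\in E$ satisfy (17), and put $r=w-\rho Vw-e_i$. The exact solution of this system has norm at most $1/\delta$. Hence $\|w\|\le1/\delta+\delta/(1-\rho)\le3/\delta$.

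Put $\zeta=e_i+\rho Vz_i$. Its projection onto $E$ is $z_i$, and $\langle\zeta,e_i\rangle=1$. Thus $\|z_i\|\ge1$ and $\|\zeta\|\le2\|z_i\|$. Moreover,

$$\langle\zeta,r\rangle=\langle z_i,w\rangle-\rho^2\langle Vz_i,Vw\rangle-1=\delta^2\langle z_i,w\rangle-1+o(1).$$

This gives $1-o(1)\le5\delta\|z_i\|$. By (18), with probability tending to one, at most $37\delta^2M$ indices are solved.

**Step 3:** Comparing Steps 1 and 2 gives $Q+P(K+2)\ge P/(60\delta^2)$. By (16), $K+2\le3K\le1/(120\delta^2)$. Therefore

$$Q\ge\frac{P}{120\,\delta^2}=\frac{c_1^2}{120}\,h^{2-m}\varepsilon^{-2}.$$

For small $K\varepsilon$, condition (16) allows both $h\asymp\sqrt\varepsilon$ and $h\asymp\varepsilon\sqrt K$, with $1/h$ an integer. Take the first choice for $m=1$ and the second for $m\ge2$. □
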